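# Local Tomography with Anonymous Weights: The Band of Densities Where the Granger Estimator Can Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santos, Matta and Sayed proved that the truncated Granger estimator recovers an arbitrary graph on $S$ observed nodes inside an $N$-node Erdős–Rényi diffusion network, provided that the mean degree $d$ obeys $(\log d)^2=o(\log N)$. This article determines how far that condition can be relaxed. We keep their setting: fixed $S$, exact correlations, a connected regime with $d=o(N)$, and symmetric, nonnegative, non-degenerate weights with row sums at most $\rho<1$. For their whole class of weight policies, the limit is $d_\star=\exp\sqrt{\operatorname{arccosh}(1/\rho)\log N}$.

The main result concerns *anonymous* policies, which ignore node labels. For $S\ge6$ the guarantee is lost at $d_\star$ and then *returns* at $d^\star=N^{1-\theta_S}$, where $\theta_S=(S-2)/(\binom S2-3)$. Recovery holds for every observed graph and every anonymous policy if $d/d_\star\to0$, or if $d$ exceeds $d^\star$ by a fixed power of $N$. If $d/d_\star\to\infty$ and $d$ is below $d^\star$ by a fixed power of $N$, then for some observed graph and some anonymous policy the estimator ranks a missing link above all true links. These limits concern the Granger estimator and are not information-theoretic.

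**Index Terms.** Local tomography, Granger estimator, diffusion networks, planted subgraphs, phase transitions.

## I. Introduction

An observer who probes a few agents of a large network sees their direct interactions mixed with influence relayed by hidden agents. *Local tomography* asks whether the two can be told apart. In [1], this is shown to be possible for any fixed observed graph, when the rest of the network is random and very sparse.

The sparsity requirement excludes every mean degree that grows as a power of $N$, and it is natural to suspect that it comes from the proof. No such requirement appears when the observed graph is itself Erdős–Rényi [2], and later work treats dense networks under stronger assumptions on the weights [3].

We show that the requirement reflects a real obstruction, even when the weights are assigned without knowing which agents will be probed. For such weights the obstruction occupies only an intermediate band of densities, and we locate both of its edges.

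### A. Preview of the Main Result

The agents evolve according to

$$y_n=Ay_{n-1}+\beta x_n, \tag{1}$$

where the inputs are i.i.d. over agents and time, with zero mean and unit variance. The matrix $A$ is symmetric and nonnegative, with row sums at most $\rho<1$. Let $R_k=\beta^2A^k(I-A^2)^{-1}$ be the steady-state correlation matrix at lag $k$. On the observed set $\mathcal S$, the truncated Granger estimator is

$$\widehat A_{\mathcal S}=[R_1]_{\mathcal S}([R_0]_{\mathcal S})^{-1}. \tag{2}$$

The graph $G_{\mathcal S}$ on $\mathcal S$ is arbitrary. Every other link is drawn independently with probability $p$, and $d=Np$. The two critical quantities are

$$\boxed{d_\star=e^{\sqrt{\alpha\log N}},\qquad \alpha=\operatorname{arccosh}(1/\rho)} \tag{3}$$

$$\boxed{\theta_S=\frac{S-2}{\binom S2-3}} \tag{4}$$

For $S\ge6$ and fixed $\epsilon>0$, the table shows whether thresholding (2) recovers every $G_{\mathcal S}$ with probability tending to one.

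| Mean degree | All policies of [1] | All anonymous policies of [1] |
|---|---|---|
| $d\ll d_\star$ | yes | yes |
| $d_\star\ll d\le N^{1-\theta_S-\epsilon}$ | no | no |
| $N^{1-\theta_S+\epsilon}\le d\ll N$ | no | yes |

### B. Related Work

*— Granger estimation under partial observations.* The closest works are [1], [2] and [3], which are surveyed in [4]. Reference [2] bounds the row sums of the estimation error and deduces that most pairs are classified correctly in a fully Erdős–Rényi network. Reference [3] proves exact recovery when the degrees concentrate, for a regular class of matrices that includes the Laplacian and Metropolis rules. These are achievability results. We are not aware of an earlier converse for the class of [1], or of a guarantee at polynomial degrees that covers all its anonymous members and an arbitrary observed graph.

*— Other estimators.* Chen, Wang and Shen [5] observed that $[R_1-R_3]_{\mathcal S}=\beta^2A_{\mathcal S}$ for symmetric $A$. The observed graph is therefore identifiable at every density once lag three is used. Our question is the reach of the estimator (2), which is what one obtains by fitting a first-order model and ignoring the hidden agents.

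*— Planted subgraphs.* To an anonymous policy, $G_{\mathcal S}$ is a subgraph planted at an unknown location. Thresholds for locating such subgraphs are studied in [6], [7], and we use the change of measure that is standard there. The exponent (4) is not a threshold for location. Near it, the network contains about $d^2$ copies of the critical observed graph, and a policy can corrupt almost all of them at once.

*— Borrowed tools.* The error formula and the count of short paths come from [1], [2], and Lemma 2 extends the averaging idea of [2]. Bounding matrix inverses by Chebyshev approximation is due to Demko, Moss and Smith [8]. We also use the disjointness lemma of Erdős and Tetali [9], a deletion step in the spirit of [10], random relays reminiscent of [11], and the classical asymmetry argument of [12].

### C. Motivating Example: Six Agents and One Missing Link

Suppose that six observed agents all interact, except for one pair. For $d\ll N^{4/7}$ this pattern occurs nowhere else in the network, so a policy can find it without labels. For $d\gg N^{9/13}$ the pattern is so common that an averaging argument proves recovery. Neither exponent marks the transition, which occurs at $d=N^{2/3}$.

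## II. Notation and Definitions

Calligraphic letters denote sets. We write $S=|\mathcal S|$ and $U=|\mathcal U|$, and $\mathcal S'$ is the set of latent nodes. Submatrices are denoted by $Z_{\mathcal S\mathcal T}$ and $Z_{\mathcal S}$, and the entries of (2) by $\widehat a_{ij}$. Matrix inequalities are entrywise.

Graphs are undirected, with adjacency variables $g_{uv}$ and $g_{uu}=1$. A *link* joins two distinct nodes, and degrees count only links. For $\mathcal U\subseteq\mathcal S$, let $\nu(\mathcal U)$ be the number of links of $G_{\mathcal S}$ inside $\mathcal U$, and let $\nu=\nu(\mathcal S)$. The complete graph on $S$ nodes with one link removed is $K_S^-$.

The *weight* of a walk is the product of the entries of $A$ along it. The matrix

$$Q=(I-A)^{-1}=\sum_{k\ge0}A^k$$

sums the weights of all walks. It is symmetric, with row sums at most $1/(1-\rho)$.

Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. Constants $C$, and those implied by $O(\cdot)$, do not depend on $N$. In the proofs, $N$ is assumed large.

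## III. Problem Formulation

Throughout, $\mathcal S$ and $G_{\mathcal S}$ are fixed, $p\to0$, and $d-\log N\to\infty$. The *partial Erdős–Rényi graph* $G$ of [1] is obtained by drawing an Erdős–Rényi graph with parameter $p$ and replacing its restriction to $\mathcal S$ by $G_{\mathcal S}$. Its law is $\mathbb P$. The pure Erdős–Rényi law is $\mathbb P_0$.

A *policy* is a deterministic map, possibly depending on $N$ and $p$, that assigns to each graph $G$ a symmetric nonnegative matrix $A(G)$ with support $G$. Fix $0<\tau<\rho<1$. The class $\mathscr C_{\rho,\tau}$ of [1] is defined by the first two properties below.

**Property 1 (Stability).** Every row sum of $A$ is at most $\rho$.

**Property 2 (Non-degeneracy).** $\mathbb P[d\,a_{uv}>\tau\mid g_{uv}=1]\to1$, uniformly over the pairs $u\ne v$ that can be linked.

**Property 3 (Anonymity).** $A(\Pi G\Pi^\top)=\Pi A(G)\Pi^\top$ for every permutation matrix $\Pi$.

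The Laplacian and Metropolis rules are anonymous, and permutation invariance is also considered in [2]. An anonymous policy may inspect the whole graph, and it may give very different weights to different links.

We say that *recovery holds* if, w.h.p., for all distinct $i,j\in\mathcal S$,

$$d\,\widehat a_{ij}>\tau\iff g_{ij}=1.$$

## IV. Main Result

**Theorem 1 (Achievability).** *Consider a policy in $\mathscr C_{\rho,\tau}$ and a graph $G_{\mathcal S}$. Assume one of the following:*

*i) $d/d_\star\to0$;*

*ii) the policy is anonymous, $S\ge6$, and $p\ge N^{-\theta}$ for some fixed $\theta<\theta_S$;*

*iii) the policy is anonymous and $G_{\mathcal S}$ is a forest.*

*Then $d\,\widehat a_{ij}\to0$ in probability for every non-interacting pair in $\mathcal S$, and recovery holds.*

*Proof:* See Appendix B.

**Theorem 2 (Converse).** *Let $S\ge6$ and $G_{\mathcal S}=K_S^-$, with missing link $\{i,j\}$. Assume that $d/d_\star\to\infty$ and that $p\le N^{-\theta}$ for some fixed $\theta>\theta_S$. There exist an anonymous policy in $\mathscr C_{\rho,\tau}$ and a sequence $\omega_N\to\infty$ such that, w.h.p.,*

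$$\boxed{d\min(\widehat a_{ij},\widehat a_{ji})\ge\omega_N,\qquad d\,\widehat a_{kk'}\le\frac{3}{(1-\rho)^2}\ \text{ on every link of }G_{\mathcal S}} \tag{5}$$

*Proof:* See Appendix D.

Under (5), no threshold recovers $G_{\mathcal S}$, even one chosen from the data. This includes the two-cluster procedure proposed in [1].

**Corollary 1 (Policies that use labels).** *Let $S\ge2$, let $G_{\mathcal S}$ be any graph with a missing link $\{i,j\}$, and let $d/d_\star\to\infty$. Some policy in $\mathscr C_{\rho,\tau}$, not necessarily anonymous, gives $d\,\widehat a_{ij}\to\infty$ in probability.*

*Proof:* See Appendix D.

### A. Outline of the Main Proof

*The lower edge.* Once the observed links are removed, two observed nodes lie at distance about $\log N/\log d$. A symmetric matrix attenuates influence by a factor $e^{-\alpha}$ per hop, and a suitably weighted path attains this rate. Equating $e^{-\alpha\log N/\log d}$ with the scale $1/d$ of a true link gives $d_\star$.

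*Failure up to the upper edge.* Call a pair *suspect* if it can play the role of the missing link in a subgraph $K_S^-$. A typical node belongs to about $Nq$ suspect pairs, where $q=N^{S-2}p^{\binom S2-1}$.

Each node spreads its weight over slightly more than $1/p$ neighbors, which act as relays. These suffice to reach almost any other node in one more hop. The second hops needed by suspect pairs can then receive weight about $1/(Nq)$ each. The resulting influence $p/(Nq)$ exceeds $1/d$ when $q\ll p^2$, which gives (4).

*Recovery beyond the upper edge.* Here we must exclude every weighting, and walks of every length. We summarize each power of $A$ by a table that lists slightly fewer than $1/p$ of the largest entries in each column. There are few enough tables for a union bound, which disposes of the unknown dependence of $A$ on $G$.

Every walk then either visits a node that lists neither of its endpoints, or steps from a node listing its start to a node listing its end. We show that neither kind of walk carries enough weight to a typical suspect pair.

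## V. Beyond Theorems 1 and 2

The walk expansion in Lemma 1 gives $\widehat a_{ij}\le\beta^{-2}[R_1]_{ij}\le Q_{ij}$. The upper bounds in Theorem 2, and in parts ii) and iii) of Theorem 1, are proved for $Q$. These statements therefore also hold for the one-lag estimator $\beta^{-2}[R_1]_{\mathcal S}$ studied in [3].

The policies of Theorem 2 are worst-case constructions, and we claim no failure for the Laplacian or Metropolis rules. We do not treat the critical windows $d\asymp d_\star$ and $p=N^{-\theta_S+o(1)}$. For $S\le3$, every graph is complete or a forest, so anonymous policies have no failure band. For $S=4,5$, we do not determine the band.

## VI. Comparison with the Results in [1]

Theorem 1 of [1] assumes $(\log d)^2/\log N\to0$, and its proof notes that the method needs this ratio to stay below $|\log\rho|$. Part i) and Corollary 1 show that the true limit is

$$\alpha=|\log\rho|+\log\big(1+\sqrt{1-\rho^2}\big).$$

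Thus the scale of the condition in [1] is correct for its class of policies.

The recovery-probability experiments in [1] use $\rho=0.9$ and $S=10$. For these values $|\log\rho|\approx0.105$ and $\alpha\approx0.467$, and the guarantee for anonymous policies returns at $d=N^{17/21}$.

Part iii) explains why no band appears in a fully Erdős–Rényi model, where a fixed observed set has no links w.h.p. For anonymous policies, the band arises from the feature introduced in [1], an arbitrary observed graph. The degrees concentrate throughout the band, so the guarantees of [3] need some regularity of the weights in addition to degree concentration.

## Appendix A: Some Useful Lemmas

Let $\widetilde A$ be $A$ with the block $A_{\mathcal S}$ set to zero, and let $\widetilde Q=(I-\widetilde A)^{-1}$.

**Lemma 1 (Walk bounds).** *For distinct $i,j\in\mathcal S$,*

$$a_{ij}\le\widehat a_{ij}\le Q_{ij}, \tag{6}$$

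$$\widehat a_{ij}\ge a_{jj}\,[A_{\mathcal S\mathcal S'}(I-A_{\mathcal S'})^{-1}A_{\mathcal S'\mathcal S}]_{ij}, \tag{7}$$

$$\widehat a_{ij}\le2\max_{k\in\mathcal S\setminus\{i\}}\widetilde Q_{ik}\qquad\text{if }a_{ij}=0. \tag{8}$$

*Proof:* The error formula of [2], recalled in [1, App. B], reads

$$\widehat A_{\mathcal S}=A_{\mathcal S}+A_{\mathcal S\mathcal S'}(I-[A^2]_{\mathcal S'})^{-1}[A^2]_{\mathcal S'\mathcal S}.$$

Expand the inverse as a geometric series. Then $\widehat a_{ij}$ is the total weight of the odd-length walks from $i$ to $j$ that are at a latent node at every odd time before the last. This gives (6).

A walk whose interior is entirely latent is counted if its length is odd. If its length is even, it is counted after appending the self-loop at $j$. Since $a_{jj}\le1$, this gives (7).

In a counted walk, only the last step can have both ends in $\mathcal S$. Hence $\widehat a_{ij}\le\widetilde Q_{ij}+\sum_{k\in\mathcal S}\widetilde Q_{ik}a_{kj}$. The term $k=i$ vanishes when $a_{ij}=0$, which gives (8). ∎

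A *copy* is an injection $\phi:\mathcal S\to\{1,\dots,N\}$ that maps $G_{\mathcal S}$ isomorphically onto an induced subgraph. Conditioning $\mathbb P_0$ on $\phi$ being a copy gives a relabeled version of $\mathbb P$. For an anonymous policy, therefore,

$$\mathbb P_0[\,dQ_{\phi(i)\phi(j)}>\epsilon\mid\phi\text{ is a copy}\,]=\mathbb P[dQ_{ij}>\epsilon]. \tag{9}$$

**Lemma 2 (Averaging).** *Under Properties 1 and 3, for non-interacting $i,j\in\mathcal S$ and $\epsilon>0$,*

$$\mathbb P[dQ_{ij}>\epsilon]^2\le\frac C\epsilon\max_{\{i,j\}\subseteq\mathcal U\subseteq\mathcal S}N^{2-U}p^{1-\nu(\mathcal U)}. \tag{10}$$

*Proof:* Let $Z$ count the copies that fix $i$ and $j$, so that $\mathbb E_0Z\sim N^{S-2}p^\nu$. By (9) and the Cauchy–Schwarz inequality,

$$\mathbb P[dQ_{ij}>\epsilon]^2=\left(\frac{\mathbb E_0[Z\,\mathbb I\{dQ_{ij}>\epsilon\}]}{\mathbb E_0Z}\right)^2\le\frac{\mathbb E_0Z^2}{(\mathbb E_0Z)^2}\,\mathbb P_0[dQ_{ij}>\epsilon].$$

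By exchangeability, $\mathbb E_0Q_{ij}\le1/((1-\rho)(N-1))$. The last probability is thus at most $Cp/\epsilon$.

Given a copy $\phi$, there are $O(N^{S-U})$ injections $\psi$ with $\psi^{-1}(\phi(\mathcal S))=\mathcal U$. Each is a copy with conditional probability at most $p^{\nu-\nu(\mathcal U)}$. The ratio of moments is therefore $O(\max_{\mathcal U}N^{2-U}p^{-\nu(\mathcal U)})$. ∎

Given independent Bernoulli variables, a *witness* is a set of them. It *occurs* if they all equal one.

**Lemma 3 (Disjoint witnesses [9]).** *Suppose that the probabilities of a family of witnesses sum to at most $\mu$. For an integer $n\ge8\mu$, the probability that $n$ pairwise disjoint witnesses occur is at most $e^{-n}$.*

*Proof:* Disjoint witnesses are independent, so the union bound gives $\mu^n/n!\le(e\mu/n)^n\le e^{-n}$. ∎

**Lemma 4 (Asymmetry).** *If $d/\log N\to\infty$, then w.h.p. $G$ has no nontrivial automorphism.*

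*Proof:* A permutation that moves $k$ nodes moves at least $k(N-2)/2$ pairs of nodes. Group consecutive pairs along each orbit into disjoint couples, and discard the couples that involve a pair inside $\mathcal S$. At least $kN/7$ couples remain.

For the permutation to be an automorphism, the two adjacency variables of each couple must agree. These events are independent, each of probability $1-2p(1-p)\le e^{-p}$. The union bound gives $\sum_{k\ge2}N^ke^{-kd/7}\to0$. ∎

## Appendix B: Proof of Theorem 1

Interacting pairs are classified correctly w.h.p., by (6) and Property 2. Since $S$ is fixed, it suffices to prove that $d\,\widehat a_{ij}\to0$ in probability for a given non-interacting pair $(i,j)$.

### Part i)

Let $\delta$ be the distance from $i$ to $\mathcal S\setminus\{i\}$ after the links inside $\mathcal S$ are removed. In that graph, the expected number of paths of length $t$ between two given nodes is at most $d^t/N$. Summing over $t$ shows that $\delta>\log N/\log d-1$ with probability $1-O(1/d)$.

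Let $\chi_n$ be the Chebyshev polynomials of the first kind. The Poisson kernel identity gives

$$\frac1{1-\rho x}=\frac1{\sqrt{1-\rho^2}}\Big(1+2\sum_{n\ge1}e^{-\alpha n}\chi_n(x)\Big),\qquad |x|\le1.$$

The matrix $\widetilde A/\rho$ is symmetric with spectrum in $[-1,1]$, so the entries of $\chi_n(\widetilde A/\rho)$ have modulus at most one. For $k\in\mathcal S\setminus\{i\}$, the $(i,k)$ entry vanishes when $n<\delta$. Thus $\widetilde Q_{ik}\le Ce^{-\alpha\delta}$. By (8), w.h.p.,

$$d\,\widehat a_{ij}\le Cd\exp\Big(-\frac{(\log d_\star)^2}{\log d}\Big)\le C\frac d{d_\star}\to0.$$

### Part iii)

In (10), the term with $U=2$ equals $p$. In a forest $\nu(\mathcal U)\le U-1$, so every other term is at most $d^{2-U}\le1/d$. The claim follows from (6).

### Part ii)

If $p\ge N^{-1/S^2}$, the terms of (10) with $U\ge3$ are at most $N^{-1/2}$, and Lemma 2 suffices. By passing to subsequences, we may therefore assume

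$$N^{-\theta}\le p\le N^{-1/S^2},\qquad \theta<\theta_S\le\frac2S\le\frac13.$$

The last two inequalities use $S\ge6$. Fix $\eta>0$ with $5\eta<\min\{S^{-2},(S-2)(1-\theta/\theta_S)\}$, and set

$$\Lambda=\lceil N^\eta\rceil,\qquad h=\Big\lfloor\frac1{\Lambda^2p}\Big\rfloor,\qquad X=\frac{N^2}{h^2},\qquad \pi=\frac X{N^Sp^\nu}.$$

Then $h\to\infty$, and

$$hp\le\Lambda^{-2},\qquad h^2p\to\infty,\qquad hN\le X\Lambda^{-6},\qquad\pi\to0. \tag{11}$$

The second relation holds because $\Lambda^4p\to0$, and the third because $Np^3\ge1$. For the fourth, $\nu\le\binom S2-1$ gives

$$\pi=O\bigg(\frac{\Lambda^4}{N^{S-2}p^{\binom S2-3}}\bigg)=O\big(\Lambda^4N^{-(S-2)(1-\theta/\theta_S)}\big).$$

*Step 1: Reduction to a family of link-disjoint copies.* Work under $\mathbb P_0$. Mark each injection $\phi$ with probability $\pi$, independently of the other marks and of the graph. Call $(\phi(i),\phi(j))$ the *terminal pair* of $\phi$, and call $\phi$ *bad* if $dQ_{\phi(i)\phi(j)}>\epsilon$.

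By (9), the expected number of bad marked copies is $(1+o(1))X\,\mathbb P[dQ_{ij}>\epsilon]$. It is enough to show that this expectation is $o(X)$.

Let $\mathcal D$ consist of the marked copies that share at most one node with every other marked copy. Condition on $\phi$ being a marked copy. For $2\le U\le S-1$, the expected number of marked copies sharing exactly $U$ nodes with it is

$$O\bigg(\frac X{N^Up^{\binom U2}}\bigg)=O\bigg(\frac1{h^2p\,(Np^{(U+1)/2})^{U-2}}\bigg)=o(1),$$

because $Np^{S/2}\ge1$. For $U=S$, the expected number of other marked copies is at most $S!\,\pi=o(1)$. Hence the expected number of marked copies outside $\mathcal D$ is $o(X)$.

The members of $\mathcal D$ have disjoint sets of links and distinct terminal pairs.

*Step 2: A property that holds for all tables.* A *table* $T$ assigns to every node $\ell$ an ordered list $T_\ell(1),\dots,T_\ell(h)$ of distinct nodes. We also write $T_\ell$ for the set of these nodes. The next lemma does not involve the policy, and is proved in Appendix C.

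**Lemma 5.** *With probability $1-o(N^{-S})$, the following statements hold.*

*(a) For all node sets $\mathcal I,\mathcal J$ of size at most $h$, at most $\Lambda h$ terminal pairs of $\mathcal D$ lie in $\mathcal I\times\mathcal J$.*

*(b) For every two tables $T,T'$, one can delete at most $CX\log N/\Lambda$ members of $\mathcal D$ so that, for all nodes $\ell,m$:*

- *(b1) at most $\Lambda$ remaining terminal pairs lie in $T_\ell\times T'_m$;*
- *(b2) if $g_{\ell m}=1$, no remaining terminal pair equals $(T_\ell(r),T'_m(r'))$ with $rr'\le h$.*

There are at most $N^S$ copies, so the exceptional event contributes $o(1)$ to our expectation. From now on, assume (a) and (b).

*Step 3: Splitting the walks.* Let $K=\lceil\log^2N\rceil$. For $0\le s\le K$, let $T^s_\ell$ list the $h$ nodes $x$ with the largest values of $[A^s]_{x\ell}$, in nonincreasing order, with ties broken arbitrarily. Write $A^s=H_s+L_s$, where $H_s$ keeps the listed entries of each column.

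The column sums of $A^s$ are at most one. Hence the $r$-th listed entry is at most $1/r$, and every entry of $L_s$ is at most $1/h$. We claim that, for $1\le k\le K$,

$$\boxed{A^k\le\sum_{s=0}^kL_sL_{k-s}^\top+\sum_{s=0}^{k-1}H_sAH_{k-1-s}^\top} \tag{12}$$

Consider a walk $x=w_0,\dots,w_k=y$. If at some time $s$ both $x\notin T^s_{w_s}$ and $y\notin T^{k-s}_{w_s}$, the walk is counted in the first sum.

Otherwise, let $s\le k-1$ be the last time at which $x\in T^s_{w_s}$. Such a time exists, because $x\in T^0_x$. If $s+1<k$, then $x\notin T^{s+1}_{w_{s+1}}$, and so $y\in T^{k-1-s}_{w_{s+1}}$. If $s+1=k$, the same conclusion holds because $y\in T^0_y$. The walk is therefore counted in the second sum, which proves (12).

*Step 4: Summing over terminal pairs.* Apply (b) to all pairs of tables $(T^s,T^{s'})$. This deletes $O(K^2X\log N/\Lambda)=o(X)$ members of $\mathcal D$. Let $\mathcal P$ be the set of remaining terminal pairs.

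Every column of $L_s$ lies in the polytope $\{z:0\le z_x\le1/h,\ \sum_xz_x\le1\}$. Its vertices are the indicators of sets of size at most $h$, divided by $h$. By bilinearity and (a), applied to each of the $N$ columns,

$$\sum_{(x,y)\in\mathcal P}[L_sL_{s'}^\top]_{xy}\le N\,\frac{\Lambda h}{h^2}=\frac{N\Lambda}h.$$

Next suppose that $a_{\ell m}>0$. By (b1), at most $\Lambda$ of the products $[H_s]_{x\ell}[H_{s'}]_{ym}$ with $(x,y)\in\mathcal P$ are nonzero. By (b2), each is at most $1/(rr')<1/h$. Since $\sum_{\ell,m}a_{\ell m}\le N$,

$$\sum_{(x,y)\in\mathcal P}[H_sAH_{s'}^\top]_{xy}\le\frac{N\Lambda}h.$$

By (11), $dN\Lambda/h=X\Lambda hp\le X/\Lambda$. Summing (12) over $k$ now gives

$$\sum_{(x,y)\in\mathcal P}d\sum_{k=1}^K[A^k]_{xy}\le\frac{K(K+2)X}\Lambda=o(X).$$

The powers $k>K$ contribute at most $d\rho^K/(1-\rho)<\epsilon/2$ to any entry of $dQ$. Each remaining bad member thus contributes at least $\epsilon/2$ to the last display, so there are $o(X)$ of them.

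Together with Step 1, this proves $\mathbb P[dQ_{ij}>\epsilon]\to0$. The claim follows from (6). ∎

## Appendix C: Proof of Lemma 5

Associate with an injection $\phi$ the witness consisting of its mark and the $\nu$ links that it requires. The probabilities of the witnesses with a given terminal pair sum to at most $N^{S-2}\pi p^\nu=h^{-2}$. Members of $\mathcal D$ have disjoint witnesses. For a fixed set $\mathcal P$ of ordered pairs and an integer $n\ge8|\mathcal P|/h^2$, Lemma 3 gives

$$\mathbb P_0[\text{at least }n\text{ terminal pairs of }\mathcal D\text{ lie in }\mathcal P]\le e^{-n}. \tag{13}$$

*Proof of (a).* It suffices to consider sets of size exactly $h$. By (13), the failure probability is at most $N^{2h}e^{-\Lambda h}=o(N^{-S})$.

*Proof of (b1).* Put $b=\lceil X/\Lambda^2\rceil$. By (11), $b\ge N$, and the number of pairs of tables is at most $N^{2hN}\le e^{b/2}$.

Given $T$ and $T'$, repeat the following while possible: choose a rectangle $T_\ell\times T'_m$ that contains more than $\Lambda$ remaining terminal pairs, and delete $\Lambda$ of the corresponding members.

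If this lasts for $b$ rounds, some union of $b$ rectangles contains at least $\Lambda b$ terminal pairs. Such a union has size at most $bh^2$. By (13), the probability that this happens for some tables and some choice of rectangles is at most

$$e^{b/2}N^{2b}e^{-\Lambda b}=o(N^{-S}).$$

Outside this event, (b1) is reached after at most $\Lambda b\le2X/\Lambda$ deletions.

*Proof of (b2).* Fix $T$ and $T'$. Call a triple $(\phi,\ell,m)$ *eligible* if the terminal pair of $\phi$ equals $(T_\ell(r),T'_m(r'))$ with $rr'\le h$. Its witness is that of $\phi$, together with the link $\{\ell,m\}$ when $\ell\ne m$. Each $(\ell,m)$ allows at most $h(1+\log h)\le h\log N$ terminal pairs. We sum the probabilities of these witnesses in three cases.

1. If $\ell\neq m$ and $\phi$ does not require the link $\{\ell,m\}$, the sum is at most $N^2(h\log N)h^{-2}p=Xhp\log N$.

2. If $\ell=m$, the sum is at most $N(h\log N)h^{-2}=Xh\log N/N$.

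3. If $\phi$ requires the link $\{\ell,m\}$, then $(\ell,m)\ne(\phi(i),\phi(j))$, because $i$ and $j$ do not interact. Suppose that $\ell\ne\phi(i)$; the case $m\ne\phi(j)$ is symmetric. Choose the preimages of $\ell$ and $m$, and the values of $\phi$ outside $i$, in at most $S^2N^{S-1}$ ways. This determines $\ell$, and leaves at most $h$ choices for $\phi(i)\in T_\ell$. The sum is at most $2S^2N^{S-1}h\pi p^\nu=2S^2Xh/N$.

Since $1/N=o(p)$, the total is at most $2Xhp\log N\le2b\log N$. Let $n=\lceil16b\log N\rceil$. By Lemma 3, except with probability $e^{b/2-n}=o(N^{-S})$, no pair of tables has $n$ disjoint occurring witnesses of this kind.

Now consider the members that survive the deletions for (b1) and violate (b2). For each of them, choose an eligible triple with $g_{\ell m}=1$. Its witness occurs. A link is required by at most one member, and by (b1) it is chosen as $\{\ell,m\}$ by at most $2\Lambda$ members. Each chosen witness therefore meets at most $3S^2\Lambda$ others.

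Selecting disjoint witnesses greedily shows that there are at most $(3S^2\Lambda+1)n=O(X\log N/\Lambda)$ violating members. Deleting them gives (b2). ∎

## Appendix D: Proof of Theorem 2 and Corollary 1

Fix $\gamma\in(\tau,\rho)$ and put $c=(\rho-\gamma)/3$. For a graph $F$, let $M(F)$ have entry $1/\max(\deg_Fu,\deg_Fv)$ on each link $\{u,v\}$ and zero elsewhere. Its row sums are at most one. The *baseline* matrix is $\gamma M(G)+cI$.

Since $d\ge d_\star$, we have $d/\log N\to\infty$. By Chernoff's bound, all degrees of $G$ are $(1+o(1))d$, except with probability $o(1/N)$. Conditioning on one link multiplies this probability by at most $1/p\le N$. Hence any policy with $A\ge\gamma M(G)$ has Property 2.

We describe two randomized rules whose laws commute with relabeling. For each $N$, the first is used if $p\le N^{-0.45}$ and the second otherwise. Step 4 removes the randomness.

### Step 1: Near-cliques

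A *near-clique* is a subgraph, not necessarily induced, that is isomorphic to $K_S^-$. Here $\nu=\binom S2-1$. Put

$$q=N^{S-2}p^\nu,\qquad\kappa=(S-2)(\theta/\theta_S-1)>0,$$

so that $q/p^2\le N^{-\kappa}$.

For $U<S$, the expected number of near-cliques with exactly $U$ nodes in $\mathcal S$ is $O(f(U))$, where $f(U)=N^{S-U}p^{\nu-\binom U2}$. We have $f(2)=q/p\to0$. We also have $f(S-1)=Np^{S-2}\to0$, because $(S-2)\theta_S>1$. As $\log f$ is convex, w.h.p.

$$\text{every near-clique other than }G_{\mathcal S}\text{ has at most one node in }\mathcal S. \tag{14}$$

If $p\le N^{-0.45}$, then also $f(1)\le f(0)=N^Sp^\nu\to0$, because $S/\nu\le3/7$. In that case $G_{\mathcal S}$ is w.h.p. the only near-clique.

### Step 2: The path rule, for $p\le N^{-0.45}$

Let $b=\lfloor d/16\rfloor$ and $n=\lceil\log N/\log b\rceil$. Since $(\log d)^2\ge\alpha\log N$,

$$n=\frac{\log N}{\log d}+O(1)\le\log N. \tag{15}$$

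*Existence of a path.* W.h.p., $i$ and $j$ are joined by a path with exactly $n$ interior nodes, all of them latent. To see this, start from the layer $\{i\}$ and build disjoint latent layers of sizes $s_t=\min(b^t,\lceil N/\sqrt d\rceil)$, for $1\le t\le n$. In total these use $o(N)$ nodes.

Given layer $t$, the number of unused latent nodes adjacent to it is binomial, with mean at least

$$\tfrac N4\min(1,ps_t)\ge\max(2s_{t+1},d/4).$$

The next layer can thus be chosen among those nodes, except with probability $e^{-d/32}$. Node $j$ has a neighbor in layer $n$, except with probability $e^{-\sqrt d}$. A union bound proves the claim.

*The rule.* Suppose that $G$ has exactly one near-clique, and that its two nonadjacent nodes are joined by a path with $n$ interior nodes, all outside the near-clique. Choose such a path uniformly at random. With $\sigma=\rho(1-1/\log N)$, modify the baseline symmetrically:

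1. Divide by $\log N$ each entry that lies in the row or column of an interior node.
2. Add $\sigma/2$ on each link between consecutive interior nodes.
3. Add $c$ on the two end links of the path.

On all other graphs, use the baseline.

Since $c\le\sigma/2$, an interior row sums to at most $\rho/\log N+\sigma=\rho$. Every other row sums to at most $\gamma+2c\le\rho$. Thus Property 1 holds.

*The missing link.* W.h.p. the rule selects a latent path from $i$ to $j$. Let $J$ be the adjacency matrix of a path on $n$ nodes, without self-loops. Let $\alpha'=\operatorname{arccosh}(1/\sigma)=\alpha+O(1/\log N)$.

The matrix $I-\frac\sigma2J$ maps the vector $(\sinh t\alpha')_{t=1}^n$ to $\frac\sigma2\sinh((n+1)\alpha')$ times the last basis vector. By (7) and nonnegativity,

$$\min(\widehat a_{ij},\widehat a_{ji})\ge c^3\big[(I-\tfrac\sigma2J)^{-1}\big]_{1n}=\frac{2c^3\sinh\alpha'}{\sigma\sinh((n+1)\alpha')}\ge\frac{e^{-\alpha n}}C.$$

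By (15) and $d\ge d_\star$, we have $\alpha n\le\log d_\star+O(1)$. Therefore $d\min(\widehat a_{ij},\widehat a_{ji})\ge d/(Cd_\star)\to\infty$.

*The true links.* Every link $\{k,k'\}$ of $G_{\mathcal S}$ has an endpoint $k\notin\{i,j\}$. Row $k$ of $A$ has diagonal entry $c$, and w.h.p. its other entries are at most $2/d$. From $Q=I+AQ$,

$$Q_{kk'}\le cQ_{kk'}+\frac2{d(1-\rho)}.$$

Hence $dQ_{kk'}\le2/(1-\rho)^2$. With (6) and the symmetry of $Q$, this proves (5) for the path rule.

### Step 3: The relay rule, for $N^{-0.45}<p\le N^{-\theta}$

In this step, let $\Lambda=N^{\min(\kappa,\,0.1)/5}$ and $r=\Lambda/(Np^2)$. Then

$$\Lambda^4q/p^2\to0,\qquad\Lambda^2/(Np^2)\to0,\qquad r\to0. \tag{16}$$

*The rule.* Toss an independent coin for each pair of nodes, with probability $r$ of heads. Let $F_1$ consist of the links of $G$ whose coins show heads.

A pair is *suspect* if its two nodes have $S-2$ further common neighbors that form a clique. Let $F_2$ consist of the links $\{\ell,v\}$ of $G$ for which some third node $w$ has $\{w,\ell\}\in F_1$ and $\{w,v\}$ suspect. Set

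$$\boxed{A=\gamma M(G)+c\,\big(I+M(F_1)+M(F_2)\big)} \tag{17}$$

For every outcome of the coins, Property 1 holds and $A\ge\gamma M(G)$.

*Comparison with the pure random graph.* Let $G^0$ be the Erdős–Rényi graph from which $G$ is obtained. Build $F_1^0$ and $F_2^0$ from $G^0$, with the same coins. Build $F_2^+$ like $F_2^0$, but with $\{i,j\}$ also declared suspect. We claim that, w.h.p.,

$$F_1=F_1^0,\qquad F_2=F_2^+. \tag{18}$$

W.h.p., no pair inside $\mathcal S$ is a link of $G^0$ or shows heads. This gives the first equality. By (14), the suspect pairs of $G$ are those of $G^0$ together with $\{i,j\}$. So $F_2$ and $F_2^+$ can differ only in a link $\{\ell,v\}$ inside $\mathcal S$.

Such a link requires a latent node $w$ with $\{w,\ell\}\in F_1$, and a near-clique with missing link $\{w,v\}$ whose only node in $\mathcal S$ is $v$. The expected number of these configurations is $O(Npr\,q)=O(\Lambda q/p)\to0$. This proves (18).

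*The missing link.* Call $\ell$ a *relay* for the ordered pair $(w,v)$ if $\{w,\ell\}\in F_1^0$ and $\{\ell,v\}$ is a link of $G^0$. The number of relays of a given pair is binomial, with mean $(N-2)p^2r\sim\Lambda$. W.h.p., each of $(i,j)$ and $(j,i)$ has between $1$ and $2\Lambda$ relays, all latent. In particular, $F_2^+$ has at most $4\Lambda$ more links than $F_2^0$.

Counting separately the relays outside and inside each near-clique of $G^0$ gives

$$\mathbb E|F_2^0|\le N^2q\,(Np^2r+Sr)=O(N^2q\Lambda).$$

Call a node *congested* if its degree in $F_2^0$ exceeds $Nq\Lambda^3$. By exchangeability and Markov's inequality, each node is congested with probability $O(\Lambda^{-2})$. In particular, w.h.p. $j$ is not congested.

W.h.p., all degrees in $F_1^0$ are at most $2\Lambda/p$ and all degrees in $G^0$ are at most $2d$. On this event, each node is a relay for at most $4\Lambda N$ ordered pairs. The expected number of congested nodes is $O(N/\Lambda^2)$. By exchangeability of the ordered pairs, the probability that $(i,j)$ has a congested relay is at most

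$$\frac{O(N/\Lambda^2)\cdot4\Lambda N}{N(N-1)}+o(1)=o(1).$$

So w.h.p. some latent node $\ell$ satisfies

$$a_{i\ell}\ge\frac{cp}{2\Lambda},\qquad a_{\ell j}\ge\frac c{Nq\Lambda^3+4\Lambda}.$$

By (7) and (16),

$$d\min(\widehat a_{ij},\widehat a_{ji})\ge d\,c\,a_{i\ell}a_{\ell j}\ge\frac{c^3}{2\Lambda^4q/p^2+8\Lambda^2/(Np^2)}\to\infty.$$

*The true links.* Define $A^+$ by (17), using $G^0$, $F_1^0$ and $F_2^+$, and let $Q^+=(I-A^+)^{-1}$. By (18), w.h.p. $A-A^+=\gamma(M(G)-M(G^0))$, and the entries of this matrix have modulus at most $2/d$. The identity $Q-Q^+=Q(A-A^+)Q^+$ then gives

$$dQ_{kk'}\le dQ^+_{kk'}+\frac2{(1-\rho)^2}.$$

The law of $A^+$ is invariant under the permutations that fix $i$ and $j$. For $k\notin\{i,j,k'\}$, it follows that

$$\mathbb EQ^+_{kk'}\le\frac1{(1-\rho)(N-3)}.$$

Thus $dQ^+_{kk'}\to0$ in probability. With (6) and the symmetry of $Q$, this proves (5) for the relay rule.

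### Step 4: Removing the randomness

On graphs with a nontrivial automorphism, use the baseline. By Lemma 4, this changes the probability of (5) by $o(1)$.

In every other isomorphism class, fix a representative. Each graph of the class has a unique isomorphism to it. The randomized rule can be realized by drawing a matrix for the representative and transporting it along this isomorphism. For each class, fix an outcome of the draw that maximizes the conditional probability of (5) given the class. The resulting policy is deterministic and anonymous, and (5) still holds w.h.p.

Property 1 holds for every outcome. For the relay rule, Property 2 follows from $A\ge\gamma M(G)$.

For the path rule, that inequality fails only in the rows and columns of interior nodes. There are at most $\log N$ of them, and none lies in $\mathcal S$, because a unique near-clique must be $G_{\mathcal S}$. By anonymity, a given latent node is interior with probability at most $\log N/(N-S)=o(p)$. This probability remains $o(1)$ after conditioning on any one link, so Property 2 holds. This proves Theorem 2. ∎

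*Proof of Corollary 1:* Give the path rule the labels of $\mathcal S$, $i$ and $j$. Step 2 used the upper bound on $p$ and the shape of $G_{\mathcal S}$ only to locate these nodes and to bound the true links. Its bound $d\,\widehat a_{ij}\ge d/(Cd_\star)$ therefore holds w.h.p. Step 4 applies with isomorphisms restricted to those that fix $\mathcal S$ pointwise. ∎
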